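\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\hfill$\Box$}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{Mean-field neural networks: training on few atoms\\
and generalizing to the whole Wasserstein space}
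\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the random probability measures used to train a mean-field neural network should be drawn, when the network must be accurate at every distribution. We consider functions that are analytic in the measure and of class $C^s$ in $d$ space variables. With training measures made of a geometric number of random atoms, such a function can be learned from $M$ noisy labels with error $M^{-s/(2s+d)+o(1)}$, uniformly on the Wasserstein space of the torus. This is the exponent of nonparametric regression in dimension $d$, and no training distribution does better. A fixed number $K$ of atoms gives the same exponent if $\log M/\log\log M\ll K\ll\log M$, and gives no power of $M$ if $K$ is far below or far above this window. Random bin densities never give a power of $M$. We also bound the uniform error of a network by a power of its training loss, with a sharp exponent. Finally, we show that the results apply to master equations, including monotone mean-field games with common noise, and we obtain an error bound for a backward regression algorithm that holds at all initial distributions.
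\end{abstract}

\section{Introduction}

The solution of a mean-field game or control problem is a function $V(x,\mu)$ of the state of one agent and of the distribution of the population. Pham and Warin \cite{PW} introduced two neural network architectures for such functions and proved that both are universal. They also designed algorithms whose purpose is to solve a mean-field problem for all initial distributions at once.

Their networks are trained by minimizing a mean square error, in which $\mu$ is drawn from a \emph{training measure} $\nu$ on the Wasserstein space. There is no canonical choice of $\nu$, and they propose two: random discrete measures and random histograms. The trained network is then used at distributions of a different kind, such as a narrow Gaussian, or the image of a training sample under one step of a diffusion. Such distributions are never generated, so no density ratio relates the test error to the training loss. In some experiments of \cite{PW} the training loss is small while the test error is not. This raises two questions. Can a small training loss guarantee accuracy at every distribution? And which $\nu$ should be used?

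In this paper, we answer both questions for functions that are analytic in $\mu$ and have $s$ derivatives in the space variables. Let $\nu^*$ generate a discrete measure with $K$ random atoms and random weights, where $K$ is geometric with mean two. Our main results are as follows.
\begin{itemize}
\item A training loss $\ell$ under $\nu^*$ yields an error $\ell^{s/(2s+d)-o(1)}$ at every $(x,\mu)$. This holds for analytic networks of bounded norm, and for arbitrary networks after a linear correction (Theorem~\ref{th:loss}).
\item From $M$ noisy labels, the optimal uniform error is $M^{-s/(2s+d)+o(1)}$, and $\nu^*$ attains it (Theorem~\ref{th:minimax}). This is Stone's exponent \cite{Stone} for a $C^s$ function of $d$ variables. The infinite dimension of the Wasserstein space therefore costs nothing in the exponent.
\item The choice of $\nu$ is decisive. A fixed number of atoms gives no power of $M$ if it is too small or too large, and we locate both transitions. Random histograms, which are the data used in the experiments of \cite{PW}, never give a power of $M$, whatever the number of bins.
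\end{itemize}
Analyticity cannot be replaced by any finite number of derivatives in $\mu$: the rate then becomes logarithmic for every $\nu$ (Remark~\ref{rem:smooth}).

Next, we show that solutions of mean-field problems have the required analyticity. A Lipschitz solution of a master equation with analytic coefficients is analytic in $\mu$, on any time horizon and with or without common noise (Theorem~\ref{th:master}). For data that are smooth in space, the solution can thus be learned at all initial distributions at nearly the rate $M^{-1/2}$, which is the rate for a single initial distribution. We also bound the uniform error of the local regression algorithm of \cite{PW} in terms of its training losses (Theorem~\ref{th:local}).

\vspace{1mm}

{\it Related works.} The approximation theorems of \cite{PW} have been extended to other architectures and settings in \cite{Warin,MPW,AHR}, and the importance of exploring the space of measures is stressed in \cite{PW2}. These theorems give no rate. Approximation rates are obtained in \cite{LYS} under a low-dimensional structure, and algorithms for finite state spaces are analyzed in \cite{CLZ}. Generalization between sets of different sizes is studied in \cite{ZB,LC}. For Lipschitz or finitely differentiable maps in infinite dimension, algebraic rates are in general impossible \cite{KLM,Liu}.

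The idea that holomorphy restores algebraic rates is due to Cohen, DeVore and Schwab \cite{CDS}, and its statistical versions \cite{ADM,RWZ} are the results closest to ours. There the inputs are parametrized by an infinite product of intervals, and their distribution is given. The set of probability measures is not such a product, labels are available only on this set, and the input distribution is what we have to find. To our knowledge, no algebraic learning rate that is uniform on the Wasserstein space was known for solutions of master equations, and no optimal training measure had been identified.

Our proof combines three classical tools. The first is the representation of a polynomial in $\mu$ through finitely many samples \cite{Halmos}; a related extrapolation in the number of particles appears in \cite{CST}. The second is Chebyshev extrapolation along rays, as in the Remez inequality of \cite{BG}; polynomial inequalities are used for transfer learning in finite dimension in \cite{KZZ}. The third is Smolyak's sparse tensor product \cite{Smolyak}. The main point is that each step can be carried out among positive measures with $K$ atoms, with constants that are only exponential in $K$, while the error of the reduction to $K$ atoms is about $K^{-sK/d}$. For master equations we use continuation over short intervals, as in \cite{CCD}, and a notion of solution close to that of \cite{BLL}. Holomorphic dependence of the mean-field game system on small initial data was used in \cite{LMZ}.

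\vspace{1mm}

Section~\ref{sec:learn} describes the function class and the training measures, and states the generalization theorems. Section~\ref{sec:dyn} treats dynamic problems. All proofs are collected in Appendix~\ref{sec:app}.

\vspace{2mm}

\noindent{\bf Notations.} We work on the torus $\Tb^d=\R^d/\mathbb{Z}^d$, and $\Pc$ is the set of probability measures on it. Throughout, $s\ge1$ is an integer. The space $C^s$ of complex-valued functions on $\Tb^d$ has the norm $\|\varphi\|_{C^s}=\max_{|\alpha|\le s}\sup|\partial^\alpha\varphi|$, and $\langle\varphi,m\rangle$ denotes its duality bracket. For $V:\Tb^d\times\Pc\to\R$ and a probability measure $\nu$ on $\Pc$, we set
\[
\|V\|_\infty=\sup_{x\in\Tb^d,\ \mu\in\Pc}|V(x,\mu)|,\qquad
\|V\|_{L^2(\nu)}^2=\int_\Pc\int_{\Tb^d}|V(x,\mu)|^2\,\mu(\dd x)\,\nu(\dd\mu).
\]
The positive constants $c$ and $C$ may change from line to line.

\section{Learning analytic mean-field functions}\label{sec:learn}

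Given a target $V$ and a training measure $\nu$, the loss of a network $\Nc$ is $\|V-\Nc\|^2_{L^2(\nu)}$, as in \cite{PW}. We want to control $\|V-\Nc\|_\infty$.

\subsection{The function class}

Let $E$ be the closure of the complex measures in the dual of $C^s$, with the dual norm $\|\cdot\|$. Probability measures have norm $1$, and for $s=1$ the distance induced on $\Pc$ is equivalent to the $1$-Wasserstein distance. For $r\in(0,1]$, consider the convex set
\[
\Oc_r=\big\{m\in E:\ \langle1,m\rangle=1,\ \ \mathrm{dist}(m,\Pc)<r\big\}.
\]
It is open in an affine space with direction $E_0=\{m\in E:\langle 1,m\rangle=0\}$.

\begin{Definition}
A function $V:\Tb^d\times\Pc\to\R$ is an \emph{analytic mean-field function} if, for some $r$, the map $\mu\mapsto V(\cdot,\mu)$ has a bounded holomorphic extension from $\Oc_r$ into $C^s$. We then set
\[
\|V\|_{s,r}=\sup_{m\in\Oc_r}\|V(\cdot,m)\|_{C^s}.
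\]
\end{Definition}

The extension is unique. Indeed, its derivatives of all orders at $\mu\in\Pc$ in the directions $\mu'-\mu$, $\mu'\in\Pc$, are determined by its values on $\Pc$ near $\mu$, and these directions span a dense subspace of $E_0$.

No analyticity in the space variables is required, and $r$ may be small. The class contains all polynomial interactions $\int k(x,y_1,\dots,y_n)\,\mu^{\otimes n}(\dd y)$ with smooth kernel $k$, and their compositions with real analytic functions. It also contains the cylindrical networks of \cite{PW},
\begin{equation}\label{eq:cyl}
\Nc(x,\mu)=\Psi\big(\iota(x),\langle\varphi\circ\iota,\mu\rangle\big),\qquad
\iota(x)=(\cos2\pi x^i,\sin2\pi x^i)_{i\le d},
\end{equation}
where $\Psi$ and $\varphi$ are feedforward networks with $\tanh$ activation.

\subsection{Data generation}

Let $e_1,\dots,e_K$ be independent standard exponential variables, and $\pi_k=e_k/\sum_je_j$. The vector $\pi$ is uniform on the simplex $\Sc_K=\{\pi\in\R_+^K:\sum_k\pi_k=1\}$. The two methods of \cite[Section~2.2]{PW} are the following.
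\begin{enumerate}
\item \emph{Quantized measures.} $\nu_K^Q$ is the law of $\sum_k\pi_k\delta_{y_k}$, where the points $y_k$ are independent, uniform on $\Tb^d$, and independent of $\pi$.
\item \emph{Bin densities.} Divide $\Tb^d$ into $K=\bar K^d$ equal cubes. Then $\nu_K^D$ is the law of the measure that spreads the mass $\pi_k$ uniformly on the $k$-th cube.
\end{enumerate}
We add a third method, which has no parameter to tune:
\[
\nu^*=\sum_{K\ge1}2^{-K}\nu_K^Q .
\]

\subsection{From the training loss to the uniform error}

Our first result is an interpolation inequality on the Wasserstein space. Its limiting exponent is that of the Gagliardo--Nirenberg inequality on $\Tb^d$.

\begin{Theorem}\label{th:loss}
Let $0<a<s/(2s+d)$. There is a constant $C=C(d,s,r,a)$ such that the following hold.
\begin{enumerate}
\item[(i)] Every $V$ with $\|V\|_{s,r}<\infty$ satisfies
\begin{equation}\label{eq:GN}
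\|V\|_\infty\le C\,\|V\|_{s,r}^{1-2a}\,\|V\|_{L^2(\nu^*)}^{2a}.
\end{equation}
\item[(ii)] For each $\ell\in(0,1]$ there is a linear operator $\Pi_\ell$ with the following property. If $\|V\|_{s,r}\le1$, and $\Nc$ is any measurable function with $\|V-\Nc\|_{L^2(\nu^*)}^2\le\ell$, then
\[
\|V-\Pi_\ell\Nc\|_\infty\le C\ell^a .
\]
\end{enumerate}
If $a>s/(2s+d)$, then no training measure satisfies $\|V\|_\infty\le C\|V\|_{L^2(\nu)}^{2a}$ for all $V$ with $\|V\|_{s,r}\le1$.
\end{Theorem}
\noindent{\bf Proof.} See Appendix~\ref{app:loss}. \ep

\vspace{2mm}

Part (i), applied to $V-\Nc$, controls a $\tanh$ network directly. Part (ii) assumes nothing about $\Nc$, so it also covers ReLU networks.

\subsection{Training from finitely many measures}

We now observe $M$ independent triples $(\mu^{(m)},X^{(m)},Y^{(m)})$, where
\[
\mu^{(m)}\sim\nu,\qquad X^{(m)}\sim\mu^{(m)},\qquad Y^{(m)}=V(X^{(m)},\mu^{(m)})+\epsilon^{(m)},
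\]
and $\epsilon^{(m)}$ is an independent standard Gaussian variable. We measure the quality of $\nu$ by the minimax risk
\[
R_M(\nu)=\inf_{\widehat V}\ \sup_{\|V\|_{s,r}\le1}\ \E\,\|\widehat V-V\|_\infty ,
\]
where the infimum runs over all estimators. The lower bounds below thus apply to every architecture and every training algorithm.

\begin{Theorem}\label{th:minimax}
Fix $d$, $s$ and $r$, and let $M\to\infty$. In (ii) and (iii), $K$ depends on $M$.
\begin{enumerate}
\item[(i)] We have $R_M(\nu)\ge cM^{-s/(2s+d)}$ for every $\nu$, and
\[
R_M(\nu^*)=M^{-\frac{s}{2s+d}+o(1)} .
\]
\item[(ii)] If $K=o(\log M)$ and $K\log K/\log M\to\kappa\in[0,\infty]$, then
\[
R_M(\nu_K^Q)=M^{-\min\left\{\frac{\kappa s}{d},\ \frac{s}{2s+d}\right\}+o(1)} .
\]
\item[(iii)] If $K/\log M\to\infty$, then $R_M(\nu_K^Q)=M^{-o(1)}$.
\item[(iv)] If $\nu$ is any mixture of the measures $\nu_K^D$, possibly depending on $M$, then
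\[
R_M(\nu)\ge\exp\big(-C\sqrt{\log M}\big).
\]
\end{enumerate}
The upper bounds remain true if the noise is centered and uniformly sub-Gaussian given $(X^{(m)},\mu^{(m)})$.
\end{Theorem}
\noindent{\bf Proof.} See Appendix~\ref{app:minimax}. \ep

\vspace{2mm}

By (ii), the smallest fixed number of atoms that gives the optimal exponent is
\[
K\sim\frac{d}{2s+d}\,\frac{\log M}{\log\log M}.
\]
With fewer atoms, interactions of high order are invisible. With many more atoms, or with many bins, the training measures concentrate near the uniform distribution, and extrapolation from there is too unstable.

The optimal estimator is linear in the labels. Least squares training of a cylindrical network also converges uniformly. We obtain a smaller exponent for it, which still tends to $1/2$ as $s\to\infty$.

\begin{Corollary}\label{cor:LS}
Let $\nu=\nu^*$ and $\|V\|_{s,r}\le1$. Suppose that $\widehat\Nc^M$ minimizes
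\[
\frac1M\sum_{m=1}^M\big|Y^{(m)}-\Nc(X^{(m)},\mu^{(m)})\big|^2
\]
up to an error $\Delta\in[0,1]$, among the networks \eqref{eq:cyl} of any size with $\|\Nc\|_{s,r/2}\le2$. Then, for $0<a<s/(2s+d)$,
\[
\E\,\|\widehat\Nc^M-V\|_\infty\le C\big(M^{-s/(s+d)}+\Delta\big)^a .
\]
\end{Corollary}
\noindent{\bf Proof.} See Appendix~\ref{app:LS}. \ep

\begin{Remark}\label{rem:smooth}
{\rm Fix $k\ge1$, and replace our class by the functions of $\mu$ whose derivatives of order at most $k$, on the real part of $E$, are bounded by $1$. The minimax risk is then at least $c(\log M)^{-k(s+2)}$ for every $\nu$. This is proved at the end of Appendix~\ref{app:minimax}.}
\end{Remark}

\section{Dynamic mean-field problems}\label{sec:dyn}

\subsection{Master equations}

Let $\beta\ge0$ be the intensity of the common noise, let $\partial_\mu$ be the Lions derivative, and set
\begin{align*}
\Lc U=\;&\partial_tU+(1+\beta)\Delta_xU+\int\big[(1+\beta)\,\mathrm{div}_y\partial_\mu U+2\beta\,\mathrm{div}_x\partial_\mu U\big]\,\mu(\dd y)\\
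&+\beta\iint\mathrm{tr}\,\partial^2_\mu U\ \mu(\dd y)\mu(\dd y').
\end{align*}
We consider the equation on $[0,T]\times\Tb^d\times\Pc$
\begin{equation}\label{eq:master}
\Lc U+F(t,x,\mu,U,D_xU)+\int B\big(t,y,\mu,(U,D_xU)(t,y,\mu)\big)\cdot\partial_\mu U(t,x,\mu)(y)\,\mu(\dd y)=0,
\end{equation}
with $U(T)=G$. Mean-field games correspond to $B=-D_pH(x,p)$ and $F=f(x,\mu)-H(x,p)$. Semi-linear equations of the type studied in \cite{PW} correspond to
\begin{equation}\label{eq:semi}
B=b(t,x,\mu),\qquad F=b(t,x,\mu)\cdot p+f(t,x,\mu,u).
\end{equation}
The coefficients are real, and we assume that they are analytic in $\mu$ and in $z=(u,p)$:

\vspace{1mm}

\noindent{\bf (A)} For every $R>0$ there is $r>0$ such that the maps $(t,\mu,z)\mapsto B(t,\cdot,\mu,z)$ and $F(t,\cdot,\mu,z)$ extend to bounded continuous $C^s$-valued maps on
\[
[0,T]\times\Oc_r\times\{z\in\Cb^{1+d}:\mathrm{dist}(z,[-R,R]^{1+d})<r\},
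\]
holomorphic in $(m,z)$. Moreover, $G$ extends to a bounded holomorphic map from $\Oc_r$ into $C^{s+1}$.

\vspace{1mm}

For $u\in C^{s+1}$, we write $B(t,m,u)$ for the function $x\mapsto B(t,x,m,u(x),Du(x))$, and similarly for $F$. Let $W$ and $W^0$ be independent Brownian motions. Let $P_{\rho,\tau}$ be the convolution of measures with the Gaussian law of mean $\sqrt{2\beta}(W^0_\tau-W^0_\rho)$ and covariance $2(\tau-\rho)I$, and let $P^*_{\rho,\tau}$ be its adjoint on functions.

Consider a real continuous map $U:[0,T]\times\Pc\to C^{s+1}$ such that $U(T)=G$ and
\begin{equation}\label{eq:lip}
\|U(t,\mu)-U(t,\mu')\|_{C^{s+1}}\le L\|\mu-\mu'\| .
\end{equation}
Given $(t,\mu)$, consider the Lipschitz McKean--Vlasov equation
\[
\dd X_\tau=B(\tau,m_\tau,u_\tau)(X_\tau)\,\dd\tau+\sqrt2\,\dd W_\tau+\sqrt{2\beta}\,\dd W^0_\tau,\qquad X_t\sim\mu,\qquad u_\tau=U(\tau,m_\tau).
\]
Here $m_\tau$ is the law of $X_\tau$ given the $\sigma$-field $\mathcal F_\tau$ generated by the increments of $W^0$ on $[t,\tau]$. We call $U$ a \emph{Lipschitz solution} if, for all $\mu$ and $t\le\tau\le t_1\le T$,
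\begin{equation}\label{eq:char}
\begin{aligned}
m_\tau&=P_{t,\tau}\mu-\int_t^\tau P_{\rho,\tau}\,\mathrm{div}\big(B(\rho,m_\rho,u_\rho)m_\rho\big)\dd\rho,\\
u_\tau&=\E\Big[P^*_{\tau,t_1}U(t_1,m_{t_1})+\int_\tau^{t_1}P^*_{\tau,\rho}F(\rho,m_\rho,u_\rho)\dd\rho\ \Big|\ \mathcal F_\tau\Big].
\end{aligned}
\end{equation}
The first line is the Fokker--Planck equation in mild form. For a classical solution of \eqref{eq:master}, the second line follows from It\^o's formula.

\begin{Theorem}\label{th:master}
Assume {\bf (A)}, and let $U$ be a Lipschitz solution. Then there is $r>0$ such that
\[
\sup_{t\in[0,T]}\Big(\|U(t)\|_{s,r}+\max_{i\le d}\|\partial_{x^i}U(t)\|_{s,r}\Big)<\infty .
\]
\end{Theorem}
\noindent{\bf Proof.} See Appendix~\ref{app:master}. \ep

\vspace{2mm}

The main example is a mean-field game with smooth data, in which $f$ and $G$ are Lasry--Lions monotone and $H$ satisfies the standing growth and convexity assumptions of \cite[Chapter~2]{CDLL}. For every $T$ and $\beta$, the well-posedness theorems stated there give a classical solution $U$ such that $U$ and its linear derivative $\frac{\delta U}{\delta m}(t,x,\mu,y)$ have bounded derivatives of any prescribed order in $x$ and $y$. Hence \eqref{eq:lip} holds for every $s$.

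By Theorem~\ref{th:master}, the upper bounds of Section~\ref{sec:learn} apply to the value $U(t)$, and to $D_xU(t)$, which determines the optimal feedback. If the assumptions hold for every $s$, then for each $\gamma>0$, $M$ noisy labels drawn under $\nu^*$ determine $U(t)$ on all of $\Tb^d\times\Pc$ with error $O(M^{-1/2+\gamma})$.

\subsection{The local regression algorithm}

Consider the case \eqref{eq:semi} with $\beta=0$, and suppose that $f$ is $L_f$-Lipschitz in $u\in\R$. Let $t_i=i\Delta t$, where $\Delta t=T/N_T$ and $L_f\Delta t\le1/2$. One Euler step from $(x,\mu)$ at time $t_i$ is
\[
x^+=x+b(t_i,x,\mu)\Delta t+\sqrt2\,(W_{t_{i+1}}-W_{t_i}),
\]
and $\mu^+$ denotes the law of $X^+$ when $X\sim\mu$. The time-discrete solution is defined by $v_{N_T}=G$ and
\[
v_i(x,\mu)=\E\,v_{i+1}(x^+,\mu^+)+f(t_i,x,\mu,v_i(x,\mu))\Delta t .
\]
Its distance to $U(t_i)$ is the usual time discretization error, in which $\nu$ plays no role.

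The algorithm of \cite[Section~4.3]{PW} starts from $\Uc_{N_T}=G$. Going backward in time, it trains a network $\Uc_i$ on the loss
\[
\E\big|\Uc_{i+1}(X^+,\mu^+)-\Uc_i(X,\mu)+f(t_i,X,\mu,\Uc_i(X,\mu))\Delta t\big|^2,\qquad \mu\sim\nu,\ X\sim\mu.
\]
Let $\ell_i$ be the excess of this loss over its infimum among all measurable functions $\Uc_i$. The difficulty is that $\Uc_{i+1}$ is trained at $\mu\sim\nu$ but evaluated at $\mu^+$. For $\nu=\nu^*$, the first of these measures is atomic and the second has a smooth density.

\begin{Theorem}\label{th:local}
Assume {\bf (A)}, and take $\nu=\nu^*$. Suppose that $\|\Uc_i\|_{s,r}\le A$ for all $i$. Then, for $0<a<s/(2s+d)$,
\[
\max_i\|\Uc_i-v_i\|_\infty\le C\sum_{i=0}^{N_T-1}\ell_i^{\,a},
\]
where $C$ depends only on $d,s,r,a,A,T$ and the coefficients.
\end{Theorem}
\noindent{\bf Proof.} See Appendix~\ref{app:local}. \ep

\begin{Remark}
{\rm Our rates are asymptotic and worst-case, and the factors $M^{o(1)}$ may be large at practical sample sizes. We do not analyze stochastic gradient descent, whose effect enters through $\ell$, $\Delta$ and $\ell_i$. We do not determine the exponent of $R_M(\nu_K^Q)$ in the transition regime $K\asymp\log M$.}
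\end{Remark}

\appendix

\section{Proofs of the generalization theorems}\label{sec:app}

\subsection{A reproducing formula on the Wasserstein space}

We write $\E_K$ for the expectation when $\mu\sim\nu_K^Q$ and $X\sim\mu$. All our upper bounds rest on the next result.

\begin{Proposition}\label{prop:key}
Let $\gamma\in(0,1)$. There is $C=C(d,s,r,\gamma)$ with the following property. For all integers $K,J\ge1$, there are real functions $w_i$ and $c_i$ on $\Tb^d\times\Pc$, indexed by a finite set $I$ with $\log|I|\le CKJ$, such that
\begin{equation}\label{eq:w}
\sum_{i\in I}|c_i|\le C^K,\qquad \E_K|w_i|\le C^K2^{\gamma J},\qquad |w_i|\le C^K2^{(d+\gamma)J},
\end{equation}
and such that every $V$ with $\|V\|_{s,r}\le1$ satisfies
\begin{equation}\label{eq:repro}
\Big\|V-\sum_{i\in I}c_i\,\E_K[w_iV]\Big\|_\infty\le C^K\big(2^{-(s-\gamma)J}+K^{-(s-\gamma)K/d}\big).
\end{equation}
\end{Proposition}

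\noindent{\bf Proof.} We may assume that $K$ is larger than a constant $K_0(d,s,r,\gamma)$, since otherwise $c_i=w_i=0$ works. By exchangeability of the atoms, under $\E_K$ we may write $(X,\mu)=(y_1,\sum_k\pi_k\delta_{y_k})$. Here $y$ is uniform on $(\Tb^d)^K$, and $\pi$ is independent of $y$, with the law $\lambda_K$ of density $K\pi_1$ with respect to the uniform probability on $\Sc_K$. Set
\[
\phi(\pi,y)=V\Big(y_1,\sum_{k=1}^K\pi_k\delta_{y_k}\Big).
\]
Steps 1 and 2 express $V(x,\mu)$ through values of $\phi$. Steps 3 and 4 express each value of $\phi$ as an integral. No coefficient in these formulas depends on $V$. The \emph{weight} of a linear combination, finite or integral, is the total variation of its coefficients. We use two elementary facts.
\begin{enumerate}
\item[(T)] Let $g$ be holomorphic and bounded by $1$ on a ball of radius $\rho$. By Cauchy's estimates, its Taylor polynomial of degree $n$ at the center has error at most $2(\rho'/\rho)^{n+1}$ on the ball of radius $\rho'\le\rho/2$.
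\item[(L)] Let $\tau_0\in(0,1]$, and let $p$ be a polynomial of degree at most $n$ in one variable. Each coefficient of $p$, and the value $p(1)$, is a combination of $p(l\tau_0/n)$, $0\le l\le n$, of weight at most $(4e/\tau_0)^n$. Indeed, the absolute values of the coefficients of the $l$-th Lagrange polynomial sum to at most $2^n(n/\tau_0)^n/(l!(n-l)!)$.
\end{enumerate}

\noindent{\it Step 1: Reduction to signed measures with few atoms.} Fix $(x,\mu)$, and let $g=V(x,\cdot)$. Let $n_s$ be the dimension of the space of polynomials of degree less than $s$ in $d$ variables. Set
\[
\bar D=\big\lfloor(\gamma K/(sn_s))^{1/d}\big\rfloor,\qquad D=\bar D^d,\qquad h=1/\bar D,\qquad q=K-1-n_sD.
\]
Then $h\le CK^{-1/d}$ and $s(q+1)\ge(s-\gamma)K$, so that
\begin{equation}\label{eq:h}
h^{s(q+1)}\le C^KK^{-(s-\gamma)K/d}.
\end{equation}
Partition $\Tb^d$ into half-open cubes $Q_1,\dots,Q_D$ of side $h$, and let $p_b=\mu(Q_b)$. Inside each cube, place a rescaled copy of one fixed set of $n_s$ nodes, unisolvent for polynomials of degree less than $s$. For $y\in Q_b$, let $I_y$ be the signed measure on the nodes of $Q_b$ that agrees with $\delta_y$ on these polynomials, and let $\xi(y)=\delta_y-I_y$. Both $I_y$ and $\xi(y)$ have total variation at most $C_0=C_0(d,s)$. The measure $\xi(y)$ has mass zero, and Taylor's formula gives $\|\xi(y)\|\le C_1h^s$. Put $\bar\mu=\int I_y\,\mu(\dd y)$, so that $\mu-\bar\mu=\int\xi\,\dd\mu$.

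Let $\Mc$ be the set of real signed measures $\mu'$ supported on at most $K-1$ points and satisfying
\[
\mu'(Q_b)=p_b\ \text{ and }\ |\mu'|(Q_b)\le2C_0p_b\ \text{ for all }b,\qquad\|\mu'-\bar\mu\|\le C_1h^s .
\]
Since $K\ge K_0$, the function $g$ is holomorphic and bounded by $1$ on the ball of radius $r/2$ around $\bar\mu$. Let $P(\bar\mu+\eta)=\sum_{l\le q}g_l[\eta,\dots,\eta]$ be its Taylor polynomial, where $g_l$ is a continuous symmetric $l$-linear form on $E_0$. By (T),
\begin{equation}\label{eq:gP}
|g-P|\le(Ch^s)^{q+1}\quad\text{on }\Mc\cup\{\mu\}.
\end{equation}

We claim that $P(\mu)$ is a combination of values of $P$ on $\Mc$, of weight at most $C^K$. The term $l=0$ is $P(\bar\mu)$, and $\bar\mu\in\Mc$. For $1\le l\le q$, let $X_1,\dots,X_l$ be independent with law $\mu$, and let $N_b$ be the number of them in $Q_b$. Set $\xi_k=(p_b/N_b)\,\xi(X_k)$ when $X_k\in Q_b$, and $\eta_S=\sum_{k\in S}\xi_k$ for $S\subset\{1,\dots,l\}$. By independence and the polarization identity,
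\begin{align*}
g_l[\mu-\bar\mu,\dots,\mu-\bar\mu]&=\E\,g_l[\xi(X_1),\dots,\xi(X_l)]\\
&=\E\Big[\frac1{l!}\prod_{b:N_b>0}\Big(\frac{N_b}{p_b}\Big)^{N_b}\sum_S(-1)^{l-|S|}g_l[\eta_S,\dots,\eta_S]\Big].
\end{align*}
The factors $p_b/N_b$ attached to the points of one cube add up to at most $p_b$. Also, $\bar\mu+t\eta_S$ is supported on at most $n_sD+q=K-1$ points. Hence $\bar\mu+t\eta_S\in\Mc$ for all $t\in[0,1]$. The number $g_l[\eta_S,\dots,\eta_S]$ is the coefficient of $t^l$ in $P(\bar\mu+t\eta_S)$. By (L), it is a combination of values of $P$ on $\Mc$ of weight at most $(4e)^q$. Finally, the vector $(N_b)$ is multinomial, so the powers of $p_b$ cancel:
\[
\E\Big[\frac1{l!}\prod_{b:N_b>0}\Big(\frac{N_b}{p_b}\Big)^{N_b}\Big]\le\sum_{n_1+\dots+n_D=l}\ \prod_b\frac{n_b^{n_b}}{n_b!}\le e^l\,2^{l+D}.
\]
There are $2^l$ sets $S$, and $q+D\le K$, which proves the claim. By \eqref{eq:gP}, the same combination of values of $g$ equals $g(\mu)$ up to an error $C^Kh^{s(q+1)}$.

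\vspace{1mm}

\noindent{\it Step 2: Reduction to probability measures.} For $\mu'\in\Mc$, define the probability measure
\[
\tilde\mu=\sum_{b:p_b>0}\frac{p_b}{|\mu'|(Q_b)}\,{\bf 1}_{Q_b}|\mu'| .
\]
It has the same atoms as $\mu'$, and $\tilde\mu\ge|\mu'|/(2C_0)$. Therefore $\tilde\mu+\tau(\mu'-\tilde\mu)\in\Pc$ for $0\le\tau\le\tau_0:=1/(1+2C_0)$. The difference $\mu'-\tilde\mu$ has bounded total variation and gives mass zero to each cube, so $\|\mu'-\tilde\mu\|\le Ch$. Thus $\tau\mapsto g(\tilde\mu+\tau(\mu'-\tilde\mu))$ is holomorphic and bounded by $1$ for $|\tau|<r/(Ch)$.

Apply (T) and (L) to this function, with $n=s(q+1)$. Up to an error $C^Kh^{s(q+1)}$, the value $g(\mu')$ is a combination, of weight at most $C^K$, of values of $g$ at probability measures with at most $K-1$ atoms. Each of these is a value $\phi(\pi,y)$, with $y_1=x$ and $\pi_1=0$.

By Cauchy's estimate, $\phi$ is $C$-Lipschitz for the distance $\sum_k|\pi_k-\pi'_k|+\max_k|y_k-y'_k|$. Let $(\pi^i,y^i)_{i\in I}$ be a $2^{-sJ}$-net for this distance, with $\log|I|\le CKJ$, and round every $(\pi,y)$ to the net. With Step 1 and \eqref{eq:h}, we obtain coefficients $c_i(x,\mu)$ such that $\sum_i|c_i(x,\mu)|\le C^K$ and
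\begin{equation}\label{eq:atoms}
\Big|V(x,\mu)-\sum_{i\in I}c_i(x,\mu)\phi(\pi^i,y^i)\Big|\le C^K\big(2^{-sJ}+K^{-(s-\gamma)K/d}\big).
\end{equation}

\noindent{\it Step 3: Averaging over the masses of the atoms.} Fix $(\pi,y)$, and let $\pi'\sim\lambda_K$. The function
\[
t\longmapsto\E\,\phi\big((1-t)\pi+t\pi',y\big)
\]
is holomorphic and bounded by $1$ for $|t|<r/2$, because $\Pc$ has diameter at most $2$. By (T), it is within $2^{-n}$ on $[0,r/4]$ of a polynomial of degree $n=sJ$.

Let $\theta\in(0,r/4)$, and let $t_0,\dots,t_n$ be the extremal points of the Chebyshev polynomial $T_n$, transported to $[\theta,r/4]$. The corresponding Lagrange polynomials have alternating signs at $0$. Hence extrapolation from these nodes to $0$ has weight exactly $T_n\big(\frac{r+4\theta}{r-4\theta}\big)$. Since $T_n(z)\le(z+\sqrt{z^2-1})^n$ for $z\ge1$, we can choose $\theta=\theta(s,r,\gamma)$ so that this weight is at most $2^{\gamma J/2}$.

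For $t\in(0,1]$, the density of $(1-t)\pi+t\pi'$ with respect to the uniform probability, at a point $\pi''$ of its support, is
\[
t^{-(K-1)}K\,\frac{\pi''_1-(1-t)\pi_1}{t}\le t^{-K}K\pi''_1 .
\]
Its density with respect to $\lambda_K$ is thus at most $t^{-K}$. Combining these densities at $t_0,\dots,t_n$ with the extrapolation coefficients gives a function $a_\pi$ on $\Sc_K$ such that
\begin{equation}\label{eq:a}
\int|a_\pi|\,\dd\lambda_K\le2^{\gamma J/2},\quad|a_\pi|\le\theta^{-K}2^{\gamma J/2},\quad
\Big|\phi(\pi,y)-\int a_\pi\,\phi(\cdot,y)\,\dd\lambda_K\Big|\le2\cdot2^{-(s-\gamma/2)J}.
\end{equation}

\noindent{\it Step 4: Averaging over the positions of the atoms.} Let $j_*=j_*(d,s,r)$ be a large integer. Let $S_j$ be the orthogonal projection of $L^2(\Tb^d)$ onto the functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j_*-j}$. Let $k_0$ be the kernel of $S_0$, and let $k_j$ be the kernel of $S_j-S_{j-1}$ for $j\ge1$. Then $k_j(z,\cdot)$ is supported in a cube of side at most $2^{1-j_*-j}$ containing $z$, and
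\[
|k_j|\le C2^{jd},\qquad\int|k_j(z,z')|\,\dd z'\le C.
\]
For $j\ge1$, the function $k_j(z,\cdot)$ is orthogonal to the polynomials of degree less than $s$.

For ${\bf j}\in\N^K$, let $|{\bf j}|=\sum_kj_k$ and $k_{\bf j}(y,y')=\prod_kk_{j_k}(y_k,y'_k)$. We claim that, for all $\pi$ and $y$,
\begin{equation}\label{eq:mixed}
\Big|\int k_{\bf j}(y,y')\,\phi(\pi,y')\,\dd y'\Big|\le C^K2^{-s|{\bf j}|}.
\end{equation}
Take $y'$ in the support of the kernel, and put $u_k=y'_k-y_k$. Let $\delta_z^{(\alpha)}$ be the functional $\varphi\mapsto\partial^\alpha\varphi(z)$. For $|\alpha|<s$ it is a norm limit of finite differences, so it belongs to $E$. For $\zeta_k\in\Cb$, define
\[
\eta_k(\zeta_k)=\sum_{|\alpha|<s}\zeta_k^{|\alpha|}\frac{u_k^\alpha}{\alpha!}\delta_{y_k}^{(\alpha)}+\zeta_k^sR_k,\qquad
R_k=\delta_{y'_k}-\sum_{|\alpha|<s}\frac{u_k^\alpha}{\alpha!}\delta_{y_k}^{(\alpha)} .
\]
Then $\eta_k$ has mass one, $\eta_k(1)=\delta_{y'_k}$, and $\|R_k\|\le C(d,s)|u_k|^s$. For $|\zeta_k|\le2^{j_k+1}$, we get $\|\eta_k(\zeta_k)-\delta_{y_k}\|\le C(d,s)2^{-j_*}<r$, by the choice of $j_*$. Since the $\pi_k$ sum to one, $\sum_k\pi_k\eta_k(\zeta_k)$ stays in $\Oc_r$ when all the $\zeta_k$ vary at the same time. Hence
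\[
\Phi(\zeta)=\Big\langle V\Big(\cdot,\sum_k\pi_k\eta_k(\zeta_k)\Big),\eta_1(\zeta_1)\Big\rangle=\sum_{{\bf n}\in\N^K}\Phi_{\bf n}\,\zeta^{\bf n}
\]
is holomorphic and bounded by $2$ on this polydisc. It follows that
\[
\phi(\pi,y')=\sum_{\bf n}\Phi_{\bf n},\qquad|\Phi_{\bf n}|\le2\prod_k2^{-(j_k+1)n_k}.
\]
If $n_k<s$, then $\Phi_{\bf n}$ does not involve $R_k$, and by the chain rule it is a polynomial of degree at most $n_k$ in $u_k$. Its integral against $k_{j_k}(y_k,\cdot)$ then vanishes if $j_k\ge1$. So only those ${\bf n}$ contribute for which $n_k\ge s$ whenever $j_k\ge1$. The sum of their bounds is at most $2^{K+1}2^{-s|{\bf j}|}$, which proves \eqref{eq:mixed}.

As $\phi$ is continuous, the integrals in \eqref{eq:mixed} sum over ${\bf j}$ to $\phi(\pi,y)$. Set $b_y=\sum_{|{\bf j}|\le J}k_{\bf j}(y,\cdot)$. Using $\sum_{\bf j}2^{-\gamma|{\bf j}|/2}\le C^K$, we obtain
\begin{equation}\label{eq:b}
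\begin{gathered}
\int|b_y|\,\dd y'\le C^K2^{\gamma J/2},\qquad|b_y|\le C^K2^{(d+\gamma/2)J},\\
\Big|\phi(\pi,y)-\int b_y\,\phi(\pi,\cdot)\,\dd y'\Big|\le C^K2^{-(s-\gamma/2)J}.
\end{gathered}
\end{equation}

\noindent{\it Step 5: Conclusion.} Let $w_i$ be the conditional expectation of $a_{\pi^i}(\pi)\,b_{y^i}(y)$ given $(X,\mu)$. By \eqref{eq:a} and \eqref{eq:b}, it satisfies \eqref{eq:w}, and
\[
\big|\phi(\pi^i,y^i)-\E_K[w_iV]\big|\le C^K2^{-(s-\gamma)J}.
\]
Together with \eqref{eq:atoms}, this gives \eqref{eq:repro}. \ep

\subsection{Proof of Theorem \ref{th:loss}}\label{app:loss}

{\it Step 1: Upper bounds.} Let $J\ge1$ be the least integer with $2^{-(2s+d)J}\le\ell$, and let $K$ be the least integer with $K^K\ge2^{dJ}$. Then $K=o(J)$ as $J\to\infty$. Define
\[
\Pi_\ell\Nc=\sum_{i\in I}c_i\,\E_K[w_i\Nc].
\]
By \eqref{eq:w}, $(\E_Kw_i^2)^{1/2}\le C^K2^{(d/2+\gamma)J}$. By the definition of $\nu^*$, $\E_K|V-\Nc|^2\le2^K\ell$. The Cauchy--Schwarz inequality and \eqref{eq:repro} give
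\[
\|V-\Pi_\ell\Nc\|_\infty\le C^K\big(2^{-(s-\gamma)J}+2^{(d/2+\gamma)J}\sqrt\ell\big)\le C2^{-(s-2\gamma)J}.
\]
For $\gamma$ small, this is at most $C\ell^a$, which proves (ii). For (i), normalize $\|V\|_{s,r}=1$, take $\Nc=0$, and let $\ell$ decrease to $\|V\|^2_{L^2(\nu^*)}$.

\vspace{1mm}

\noindent{\it Step 2: Optimality.} Fix a smooth function $\psi\ge0$, supported in the open unit cube, with $\|\psi\|_{C^s}=1$. For $h=1/n$, let $\psi_1,\dots,\psi_{n^d}$ be the translates of $h^s\psi(\cdot/h)$ to the cubes of side $h$. Their supports are disjoint, so $\|\sum_j\omega_j\psi_j\|_{C^s}\le1$ whenever $|\omega_j|\le1$. Therefore
\begin{equation}\label{eq:bumps}
\sum_j|\langle\psi_j,m\rangle|\le\|m\|\le2,\qquad m\in\Oc_r .
\end{equation}
Let $V_j(\mu)=\frac12\langle\psi_j,\mu\rangle$. On $\Pc$ we have $\sum_jV_j^2\le h^{2s}$. So, for any $\nu$, there is an index $j$ such that
\begin{equation}\label{eq:stone}
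\|V_j\|_{s,r}\le1,\qquad\|V_j\|_\infty=ch^s,\qquad\|V_j\|^2_{L^2(\nu)}\le h^{2s+d}.
\end{equation}
Letting $h\to0$ proves the last assertion. \ep

\subsection{Proof of Theorem \ref{th:minimax} and Remark \ref{rem:smooth}}\label{app:minimax}

{\it Step 1: Upper bounds.} Choose $J$ with $2^J\asymp M^{1/(2s+d)}$. For $\nu=\nu_K^Q$, use the estimator
\[
\widehat V=\sum_{i\in I}c_i\,\widehat Z_i,\qquad\widehat Z_i=\frac1M\sum_{m=1}^Mw_i(X^{(m)},\mu^{(m)})\,Y^{(m)} .
\]
We have $\E\widehat Z_i=\E_K[w_iV]$, and $\E|w_iY|^p\le p!\,C^p\,\|w_i\|_\infty^{p-1}\,\E_K|w_i|$ for $p\ge2$. Bernstein's inequality, a union bound and \eqref{eq:w} give
\[
\E\max_{i\in I}|\widehat Z_i-\E\widehat Z_i|\le C^K2^{\gamma J}\Big(\sqrt{\frac{2^{dJ}KJ}{M}}+\frac{2^{dJ}KJ}{M}\Big).
\]
If $K=o(\log M)$, then $C^KKJ=M^{o(1)}$, and \eqref{eq:repro} yields
\[
R_M(\nu_K^Q)\le M^{o(1)}\big(M^{-(s-\gamma)/(2s+d)}+K^{-(s-\gamma)K/d}\big).
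\]
Since $\gamma$ is arbitrary, this is the upper bound in (ii).

For $\nu^*$, take the least $K$ with $K^K\ge2^{dJ}$. Replace $w_i$ by $2^Kw_i$ on measures with exactly $K$ atoms, and by $0$ elsewhere. This changes neither $\E\widehat Z_i$ nor the $L^1$ norm of $w_i$, and it multiplies the supremum by at most $2^K$. The upper bound in (i) follows.

\vspace{1mm}

\noindent{\it Step 2: Two-point bound.} We use the implication
\begin{equation}\label{eq:lecam}
\|V\|_{s,r}\le1\ \text{ and }\ M\|V\|^2_{L^2(\nu)}\le1\quad\Longrightarrow\quad R_M(\nu)\ge\tfrac14\|V\|_\infty .
\end{equation}
Indeed, the laws of the data under $V$ and under $0$ have relative entropy $M\|V\|_{L^2(\nu)}^2/2\le1/2$. By Pinsker's inequality, they dominate a common measure of mass at least $1/2$. Integrating $\|\widehat V\|_\infty+\|\widehat V-V\|_\infty\ge\|V\|_\infty$ against this measure gives \eqref{eq:lecam}. The lower bound in (i) now follows from \eqref{eq:stone}, with $1/h=\lceil M^{1/(2s+d)}\rceil$.

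\vspace{1mm}

\noindent{\it Step 3: Too few atoms.} Take the functions $\psi_j$ with $1/h=\lceil(K+1)^{1/d}\rceil$, and set
\[
V(m)=\prod_{j=1}^{K+1}\frac{K+1}{2}\langle\psi_j,m\rangle .
\]
By \eqref{eq:bumps} and the inequality of arithmetic and geometric means, $\|V\|_{s,r}\le1$. The function $V$ vanishes at every measure with at most $K$ atoms. At the uniform measure on maximum points of $\psi_1,\dots,\psi_{K+1}$, it equals $(ch^s)^{K+1}$. Hence $R_M(\nu_K^Q)\ge\frac14(cK^{-s/d})^{K+1}$. Together with (i), this completes the proof of (ii).

\vspace{1mm}

\noindent{\it Step 4: Too many atoms.} Let $\chi(x)=\cos2\pi x^1$, let $c_0=\frac12(2\pi)^{-s}$, and let $W_q(m)=(c_0\langle\chi,m\rangle)^q$. Then $\|W_q\|_{s,r}\le1$ and $\|W_q\|_\infty=c_0^q$.

Put $S=\sum_ke_k$. Under $\nu_K^Q$, we have $S\langle\chi,\mu\rangle=\sum_ke_k\chi(y_k)$. Under $\nu_K^D$, we have $S\langle\chi,\mu\rangle=\sum_k(e_k-1)\chi_k$, because the averages $\chi_k$ of $\chi$ over the bins sum to zero. In both cases this is a sum of $K$ independent, centered, uniformly sub-exponential variables. By Bernstein's inequality, its $L^{2q}$ norm is at most $C\sqrt{qK}$ for $q\le K$. Moreover, $S$ is independent of $\mu$, and $\E S^{2q}\ge K^{2q}$. Therefore
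\begin{equation}\label{eq:conc}
\|W_q\|^2_{L^2(\nu)}\le(Cq/K)^q,\qquad\nu\in\{\nu_K^Q,\nu_K^D\},\quad q\le K.
\end{equation}
Suppose that $K/\log M\to\infty$. Fix $\gamma>0$, and let $q=\lceil\gamma\log M\rceil$. For large $M$, the right-hand side of \eqref{eq:conc} is at most $1/M$, so $R_M(\nu_K^Q)\ge c_0^q/4$. As $\gamma$ is arbitrary and $R_M\le1$, this proves (iii).

\vspace{1mm}

\noindent{\it Step 5: Bin densities.} Let $n=\lceil e^{\sqrt{\log M}}\rceil$ and $q=\lceil2\sqrt{\log M}\rceil$. Fix a smooth function $\vartheta$ supported in $(0,1/6)$, with integral zero and $C^s$ norm one. Let $\vartheta_n(x)=n^{-s}\vartheta(nx^1)$ for $x\in[0,1)^d$, and set
\[
V(m)=\tfrac12\langle\vartheta_n,m\rangle\,W_q(m).
\]
Then $\|V\|_{s,r}\le1$. Evaluation at a Dirac mass gives $\|V\|_\infty\ge cn^{-s}(c_0/2)^q\ge\exp(-C\sqrt{\log M})$.

If $\bar K\le n$, a bin density does not depend on $x^1$ on the support of $\vartheta_n$, so $V=0$ almost surely under $\nu_K^D$. If $\bar K>n$, then \eqref{eq:conc} gives $\|V\|^2_{L^2(\nu_K^D)}\le(Cq/n)^q\le1/M$ for large $M$. The same bound holds for any mixture, and \eqref{eq:lecam} gives (iv).

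\vspace{1mm}

\noindent{\it Step 6: Finite smoothness.} Let $n=\lceil\log_2M\rceil$. Fix a smooth function $\sigma:\R\to[0,1]$, equal to $0$ on $\R_-$ and to $1$ on $[1,\infty)$. For $\omega\in\{-1,1\}^n$, set
\[
V_\omega(\mu)=c\,n^{-k(s+2)}\prod_{j=1}^n\sigma\big(2n\,\omega_j\langle\cos2\pi jx^1,\mu\rangle\big).
\]
Each differentiation costs a factor at most $C_kn^{s+2}$, so $V_\omega$ belongs to the class of Remark~\ref{rem:smooth} when $c$ is small. The product equals $1$ at the density $1+\frac1n\sum_j\omega_j\cos2\pi jx^1$. The $2^n$ sets $\{V_\omega\ne0\}$ are disjoint, so one of them has $\nu$-measure at most $1/M$. The argument of Step 2 now proves the remark. \ep

\subsection{Proof of Corollary \ref{cor:LS}}\label{app:LS}

{\it Step 1: Metric entropy.} Let $H(\varepsilon)$ be the logarithm of the covering number of $\{\|V\|_{s,r}\le1\}$ for the norm $\|\cdot\|_\infty$. We bound it through local packings, as in \cite{YB}. Fix $\gamma>0$. By Theorem~\ref{th:minimax}, we have $R_n(\nu^*)<\varepsilon/8$ for some $n\le C\varepsilon^{-2-d/s-\gamma}$.

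Consider $N$ functions of the class that are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. By Markov's inequality, $n$ samples identify the true one with probability at least $3/4$. The pairwise relative entropies are at most $8n\varepsilon^2$, so Fano's inequality gives $\frac34\log N\le8n\varepsilon^2+\log2$. Thus $H(\varepsilon)\le H(2\varepsilon)+C\varepsilon^{-d/s-\gamma}$. Summing over dyadic scales, we get
\[
H(\varepsilon)\le C\varepsilon^{-d/s-\gamma},\qquad 0<\varepsilon\le1 .
\]
Since $r$ is arbitrary, the same bound holds for the class $\{\|V\|_{s,r/2}\le2\}$.

\vspace{1mm}

\noindent{\it Step 2: $V$ is a uniform limit of admissible networks.} Let $S$ be the convolution with a Fej\'er kernel. It is a contraction of $C^s$ and of $E$, and it preserves $\Pc$. So $V_S(\cdot,m)=S[V(\cdot,Sm)]$ satisfies $\|V_S\|_{s,r}\le1$, and $\|V_S-V\|_\infty\to0$ as the order of the kernel grows.

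The function $V_S$ is a trigonometric polynomial in $x$. Its coefficients are holomorphic functions of a finite vector $z(m)$ of nonconstant sine and cosine moments of $m$, defined on the open convex set $z(\Oc_r)$. The closure of $z(\Oc_{r/2})$ is a compact convex subset of it. On this subset, the coefficients are uniform limits of polynomials, by the Oka--Weil theorem. By symmetry under conjugation, these polynomials can be taken real. We thus obtain approximations of the form \eqref{eq:cyl}, for the norm $\|\cdot\|_{s,r/2}$, in which $\Psi$ and $\varphi$ are real polynomials.

Finally, every real polynomial is a limit of $\tanh$ networks, uniformly on complex compact sets. Indeed, the powers $(w\cdot\xi)^l$ span the polynomials, and each of them is a limit of rescaled finite differences of $\lambda\mapsto\tanh(\lambda\,w\cdot\xi+b)$ at $0$, for a suitable real $b$ (see \cite{Pinkus}). Derivatives converge as well. Hence $V_S$ is a limit of networks \eqref{eq:cyl} for $\|\cdot\|_{s,r/2}$, and these networks eventually have norm at most $2$.

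\vspace{1mm}

\noindent{\it Step 3: Least squares.} For $\|g\|_{s,r/2}\le2$, let $Z(g)=(Y-g)^2-(Y-V)^2$, and let $\bar Z(g)$ be its empirical mean. By Step 2, $\bar Z(\widehat\Nc^M)\le\Delta$. We have $\E Z(g)=\|g-V\|^2_{L^2(\nu^*)}$, and $\E|Z(g)|^p\le p!\,C^p\,\E Z(g)$ for $p\ge2$. By Bernstein's inequality, $\E Z(g)\le2\bar Z(g)+Ct/M$ with probability at least $1-e^{-t}$.

Take a union bound over an $\varepsilon$-net. Moving $g$ to the net changes $Z(g)$ by at most $C\varepsilon(1+|Y|)$. By Step 1,
\[
\E\,\|\widehat\Nc^M-V\|^2_{L^2(\nu^*)}\le C\big(\Delta+\varepsilon+\varepsilon^{-d/s-\gamma}/M\big).
\]
Choose $\varepsilon=M^{-s/(s+d)}$. Apply \eqref{eq:GN} with radius $r/2$ and an exponent $a'\in(a,s/(2s+d))$, and then Jensen's inequality. For $\gamma$ small enough, this gives the result. \ep

\subsection{Proof of Theorem \ref{th:master}}\label{app:master}

Let $R=\sup_{t,\mu}\|U(t,\mu)\|_{C^{s+1}}$. By {\bf (A)}, the chain rule and Cauchy's estimates, there is $r_0>0$ with the following property. The maps $(m,u)\mapsto B(t,m,u)$ and $F(t,m,u)$, with values in $C^s$, are holomorphic, bounded and Lipschitz, uniformly in $t$, for $m\in\Oc_{r_0}$ and $u$ within $r_0$ of the real ball of radius $R$ in $C^{s+1}$. The operators $P_{\rho,\tau}$ and $P^*_{\rho,\tau}$ are contractions of $E$ and $C^{s+1}$ respectively. The gradient bound for the heat kernel and its dual form read
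\begin{equation}\label{eq:heat}
\|P^*_{\rho,\tau}\varphi\|_{C^{s+1}}\le\frac{C\|\varphi\|_{C^s}}{\sqrt{\tau-\rho}},\qquad
\|P_{\rho,\tau}\,\mathrm{div}(bm)\|\le\frac{C\|b\|_{C^s}\|m\|}{\sqrt{\tau-\rho}} .
\end{equation}

Suppose that $U(t_1)$ has a bounded holomorphic extension $\Gamma:\Oc_{r_1}\to C^{s+1}$. We show that the same is true of $U(t)$ for $t\in[t_1-\delta,t_1]\cap[0,T]$, with a common radius and a common bound. The step $\delta$ will depend neither on $r_1$ nor on the bound of $\Gamma$. Starting from $t_1=T$, finitely many steps then prove the theorem.

\vspace{1mm}

\noindent{\it Step 1: The Lipschitz constant of $\Gamma$.} By \eqref{eq:lip}, $\|D\Gamma(\mu)[\mu'-\mu'']\|_{C^{s+1}}\le L\|\mu'-\mu''\|$ for $\mu,\mu',\mu''\in\Pc$. Separating real and imaginary parts and using density, we see that $D\Gamma(\mu)$ has norm at most $2L$ on $E_0$. The second derivative of $\Gamma$ is bounded on $\Oc_{r_1/2}$. After decreasing $r_1$, we may therefore assume that $\Gamma$ is $(2L+1)$-Lipschitz on $\Oc_{r_1}$.

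\vspace{1mm}

\noindent{\it Step 2: Complex characteristics.} Fix $t$ and $\mu\in\Pc$, and let $(m^\mu,u^\mu)$ be the real processes in \eqref{eq:char}. Put $\Lambda=4(2L+1)$. On the bounded $(\mathcal F_\tau)$-progressively measurable processes $(m_\tau,u_\tau)_{t\le\tau\le t_1}$ with values in $E\times C^{s+1}$, use the norm
\[
\sup_\tau\ \operatorname*{ess\,sup}\ \max\big(\Lambda\|m_\tau\|,\|u_\tau\|_{C^{s+1}}\big).
\]
Let $\mathcal B$ be the closed ball of radius $\varrho=\frac12\min(r_0,r_1)$ around $(m^\mu,u^\mu)$, among the processes with $\langle1,m_\tau\rangle=1$. Take $\eta\in E$ of mass one, with $\|\eta-\mu\|<r_2:=\varrho/(4\Lambda)$. Let $\mathcal T_\eta$ be the map on $\mathcal B$ given by the right-hand sides of \eqref{eq:char}, with $\eta$ in place of $\mu$ and $\Gamma$ in place of $U(t_1)$.

By \eqref{eq:heat} and Step 1, the Lipschitz constant of $\mathcal T_\eta$ is at most $\frac14+C\Lambda\sqrt\delta$, where $C$ does not depend on $\Gamma$ or $r_1$. Choose $\delta$ so that this is at most $\frac12$. The center of $\mathcal B$ is moved by at most $\Lambda\|\eta-\mu\|\le\varrho/4$. So $\mathcal T_\eta$ has a unique fixed point in $\mathcal B$. The Picard iterates of the center are holomorphic in $\eta$ and converge uniformly, so the fixed point is holomorphic in $\eta$. Its component $u_t$ is deterministic and bounded by $R+\varrho$. We denote it by $U^\mu(\eta)$.

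\vspace{1mm}

\noindent{\it Step 3: Gluing.} Let $\mu'\in\Pc$ with $\|\mu'-\mu\|<r_2$. The first line of \eqref{eq:char}, together with \eqref{eq:lip} and \eqref{eq:heat}, gives
\[
\sup_\tau\|m^{\mu'}_\tau-m^\mu_\tau\|\le\|\mu'-\mu\|+C(1+L)\sqrt\delta\,\sup_\tau\|m^{\mu'}_\tau-m^\mu_\tau\|.
\]
We may assume that $C(1+L)\sqrt\delta\le1/2$. Then $(m^{\mu'},u^{\mu'})$ lies in $\mathcal B$, and it is the fixed point of $\mathcal T_{\mu'}$. Hence $U^\mu(\mu')=U(t,\mu')$.

If the balls of radius $r_2/2$ around $\mu$ and $\mu'$ meet, then $U^\mu$ and $U^{\mu'}$ agree on $\Pc$ near $\mu'$. By the uniqueness argument of Section~\ref{sec:learn}, they agree on the convex intersection of their domains. The maps $U^\mu$ therefore define a holomorphic extension of $U(t)$ from $\Oc_{r_2/2}$ into $C^{s+1}$, bounded by $R+\varrho$. \ep

\subsection{Proof of Theorem \ref{th:local}}\label{app:local}

Define the residual
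\[
D_i(x,\mu)=\E\,\Uc_{i+1}(x^+,\mu^+)-\Uc_i(x,\mu)+f(t_i,x,\mu,\Uc_i(x,\mu))\Delta t .
\]
The loss is the sum of $\|D_i\|^2_{L^2(\nu^*)}$ and of a conditional variance that does not depend on $\Uc_i$. Since $L_f\Delta t\le1/2$, the equation $D_i=0$ can be solved pointwise for $\Uc_i$. Hence $\ell_i=\|D_i\|^2_{L^2(\nu^*)}$.

\vspace{1mm}

\noindent{\it Step 1: The residual is analytic, uniformly in $\Delta t$.} Let $p$ be the centered Gaussian density with covariance $2\Delta t\,I$. It is entire, and
\[
\int_{\R^d}|p(y-\xi)|\,\dd y=\exp\big(|\mathrm{Im}\,\xi|^2/(4\Delta t)\big),\qquad\xi\in\Cb^d .
\]
For a complex vector field $b\in C^s$, set
\[
T_b\varphi(x)=\int_{\R^d}\varphi(y)\,p\big(y-x-b(x)\Delta t\big)\,\dd y .
\]
The imaginary shift is of order $\Delta t$, so the exponential above is bounded. Derivatives with respect to the shift can be moved onto $\varphi$. By the chain rule, $T_b$ is therefore bounded on $C^s$, uniformly for $\Delta t\le T$ and for $b$ in a bounded subset of $C^s$. It depends holomorphically on $b$. Its adjoint maps measures to measures and preserves mass.

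The map $m\mapsto m^+:=T^*_{b(t_i,\cdot,m)}m$ is thus holomorphic and Lipschitz on a neighborhood of $\Pc$, uniformly in $i$ and $\Delta t$. It extends $\mu\mapsto\mu^+$, and so maps $\Pc$ into $\Pc$. Hence it maps $\Oc_{r'}$ into $\Oc_r$, for some $r'>0$ that does not depend on $i$ or $\Delta t$. The first term of $D_i$ extends to $\Oc_{r'}$ as $T_{b(t_i,\cdot,m)}[\Uc_{i+1}(\cdot,m^+)]$.

For $m\in\Oc_{r'}$ and $r'\le r/2$, the function $\Uc_i(\cdot,m)$ is within $2Ar'/r$ of a real function bounded by $A$. After decreasing $r'$, assumption {\bf (A)} and the chain rule control the last term of $D_i$. We conclude that $\|D_i\|_{s,r'}\le C$.

\vspace{1mm}

\noindent{\it Step 2: Propagation of errors.} By \eqref{eq:GN}, $\|D_i\|_\infty\le C\ell_i^{\,a}$. Subtracting the equation for $v_i$ from the definition of $D_i$, we get
\[
(1-L_f\Delta t)\,\|\Uc_i-v_i\|_\infty\le\|\Uc_{i+1}-v_{i+1}\|_\infty+C\ell_i^{\,a}.
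\]
Since $\Uc_{N_T}=v_{N_T}$ and $(1-L_f\Delta t)^{-N_T}\le e^{2L_fT}$, the result follows by backward induction. \ep

\end{document}
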